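# A short convergence proof for regularized contact problems in linear elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-following methods for the frictionless Signorini problem rest on the convergence of a shifted penalty regularization, established by Stadler (2007). In the same setting, that of a linearly elastic body clamped on part of its boundary, we prove this theorem from one pointwise inequality and the separation of a point from a convex cone. No a priori bounds, compactness or subsequences are used. The argument covers every square integrable shift and needs no additional regularity of the solution. It gives an error bound and strong convergence of the multipliers in $H^{-1/2}$. If the exact multiplier is square integrable, the same estimate proves convergence of the first-order augmented Lagrangian method for penalty parameters bounded away from zero.

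*MSC:* 74M15; 49M37; 49J40

*Keywords:* Contact problems; Penalty methods; Path-following; Augmented Lagrangians

## 1. Introduction

The Signorini problem describes an elastic body that may touch, but not penetrate, a rigid obstacle [11]. The Lagrange multiplier for this constraint is the contact pressure, which in general is only known to lie in $H^{-1/2}$. Algorithms in function space therefore work with regularized problems, whose multipliers lie in $L^2$.

This paper concerns the theorem that justifies this replacement in the work of Stadler [13, Theorem 1]: the regularized displacements and multipliers converge to the exact ones as the penalty parameter tends to infinity. We give a short proof of the full statement. The estimate behind it also yields the other theorem proved in [13], on the augmented Lagrangian method when the exact multiplier lies in $L^2$ [13, Theorem 4]. The local convergence of the semismooth Newton method, for whose proof [13] refers to earlier work, is not treated here.

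The proof in [13] follows the classical pattern for penalty methods [6,10]. One bounds the solutions and the penalty terms, extracts a weakly convergent subsequence, shows that its limit is feasible, identifies the limit, obtains strong convergence, and returns to the whole family. A streamlined version for obstacle problems is given by Alphonse and Wachsmuth [1, Proposition 2.14]. It still needs the two bounds, the subsequence and the feasibility of the limit. Chouly and Hild [3, Theorem 3.1] estimate the error directly, but for zero shift and under $H^{3/2+s}$-regularity of the solution with $s>0$.

We estimate the error directly without such regularity, by comparing the regularized multiplier with an *arbitrary* nonnegative function $\mu\in L^2$. This splits the error into a term of order $1/\gamma$, where $\gamma$ is the penalty parameter, and a term controlled by the distance from $\mu$ to the exact multiplier. A separation argument shows that this distance can be made arbitrarily small.

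The ingredients are known. An augmented Lagrangian step is a proximal step for the dual problem (Rockafellar [12]), and comparison of such a step with an arbitrary point is the basis of Güler's estimates [7]. Frick and Grasmair [5] apply those estimates to equality constraints without a multiplier, using weak compactness to exclude a duality gap. Inserting an arbitrary admissible approximation is also familiar from finite element estimates for variational inequalities [2,4]. Hintermüller and Rösel [8] base the convergence of a dual regularization for elasto-plastic contact on density properties of convex sets. Our contribution is to combine these ideas into a direct proof that needs neither a dual problem nor any result from those papers.

Section 2 fixes the setting. The convergence theorem is stated and discussed in Section 3, and Section 4 deals with the augmented Lagrangian method. The proofs are in Appendices A and B.

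## 2. Problem statement

We use the setting of [13]. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $\mathscr C^{1,1}$-boundary $\Gamma$. The body is clamped on a nonempty open set $\Gamma_d\subset\Gamma$. Contact can occur on a nonempty open set $\Gamma_c$ whose closure lies in $\Sigma:=\operatorname{int}(\Gamma\setminus\Gamma_d)$. Both $\partial\Gamma_c$ and $\partial\Sigma$ are smooth. Put

$$\mathbf Y:=\{\boldsymbol z\in H^1(\Omega)^n:\boldsymbol z=0\text{ on }\Gamma_d\},\qquad a(\boldsymbol y,\boldsymbol z):=\int_\Omega\boldsymbol\epsilon(\boldsymbol y):\boldsymbol\sigma(\boldsymbol z)\,\mathrm dx,$$

where $\boldsymbol\epsilon$ is the linearized strain and $\boldsymbol\sigma$ is the stress given by Hooke's law, with positive Young's modulus and Poisson ratio in $(0,\frac12)$. The loads define a continuous linear form $L$ on $\mathbf Y$, and the gap is a nonnegative function $d\in H^{1/2}(\Gamma_c)$.

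As in [13], two standard facts underlie the formulation (see [11]):

- By Korn's inequality, $\|\boldsymbol z\|:=a(\boldsymbol z,\boldsymbol z)^{1/2}$ is a Hilbert norm on $\mathbf Y$ equivalent to the $H^1$-norm.
- The normal trace $\tau_N:\mathbf Y\to H^{1/2}(\Gamma_c)$ is continuous and surjective.

We write $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1/2}(\Gamma_c):=H^{1/2}(\Gamma_c)^*$ with $H^{1/2}(\Gamma_c)$, and also for the inner product of $L^2(\Gamma_c)$, which it extends. The norm of $L^2(\Gamma_c)$ is $\|\cdot\|_{\Gamma_c}$, and $L^2_+$ is its cone of nonnegative functions. By the open mapping theorem,

$$\|\xi\|_*:=\sup_{\|\boldsymbol z\|\le1}\langle\xi,\tau_N\boldsymbol z\rangle$$

is equivalent to the usual norm of $H^{-1/2}(\Gamma_c)$. We fix $\boldsymbol w\in\mathbf Y$ with $\tau_N\boldsymbol w=d$.

The contact problem is

$$\min_{\boldsymbol y\in\mathbf Y,\ \tau_N\boldsymbol y\le d}\ \tfrac12a(\boldsymbol y,\boldsymbol y)-L(\boldsymbol y).\tag{$\mathscr P$}$$

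Its unique solution $\bar{\boldsymbol y}$ and the multiplier $\bar\lambda\in H^{-1/2}(\Gamma_c)$ satisfy the usual optimality system

$$a(\bar{\boldsymbol y},\boldsymbol z)-L(\boldsymbol z)+\langle\bar\lambda,\tau_N\boldsymbol z\rangle=0\quad\text{for all }\boldsymbol z\in\mathbf Y,\tag{1a}$$

$$\langle\bar\lambda,\tau_N\boldsymbol z\rangle\le0\quad\text{whenever }\tau_N\boldsymbol z\le0,\tag{1b}$$

$$\tau_N\bar{\boldsymbol y}-d\le0,\qquad\langle\bar\lambda,\tau_N\bar{\boldsymbol y}-d\rangle=0.\tag{1c}$$

Indeed, $L-a(\bar{\boldsymbol y},\cdot)$ is nonpositive on feasible directions. These include $\pm(\bar{\boldsymbol y}-\boldsymbol w)$ and every $\boldsymbol z$ with $\tau_N\boldsymbol z\le0$. In particular, this functional vanishes on $\ker\tau_N$. It therefore factors continuously through $\tau_N$, which defines $\bar\lambda$.

## 3. The regularized problems and their convergence

For a shift $\hat\lambda\in L^2(\Gamma_c)$ and a parameter $\gamma>0$, consider

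$$\min_{\boldsymbol y\in\mathbf Y}\ \tfrac12a(\boldsymbol y,\boldsymbol y)-L(\boldsymbol y)+\frac1{2\gamma}\big\|\max\big(0,\hat\lambda+\gamma(\tau_N\boldsymbol y-d)\big)\big\|_{\Gamma_c}^2.\tag{$\mathscr P_\gamma$}$$

The functional is strongly convex and continuously differentiable. Its unique minimizer $\boldsymbol y_\gamma$ is characterized by

$$a(\boldsymbol y_\gamma,\boldsymbol z)-L(\boldsymbol z)+\langle\lambda_\gamma,\tau_N\boldsymbol z\rangle=0\quad\text{for all }\boldsymbol z\in\mathbf Y,\tag{2a}$$

$$\lambda_\gamma=\max\big(0,\hat\lambda+\gamma(\tau_N\boldsymbol y_\gamma-d)\big).\tag{2b}$$

The following result contains [13, Theorem 1]. It is proved in Appendix A.

**Theorem 1.** *Let $\hat\lambda\in L^2(\Gamma_c)$ be arbitrary. As $\gamma\to\infty$, we have $\boldsymbol y_\gamma\to\bar{\boldsymbol y}$ strongly in $\mathbf Y$ and $\lambda_\gamma\to\bar\lambda$ strongly in $H^{-1/2}(\Gamma_c)$. Moreover, with $K:=\|\bar{\boldsymbol y}-\boldsymbol w\|$,*

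$$\|\boldsymbol y_\gamma-\bar{\boldsymbol y}\|^2=\|\lambda_\gamma-\bar\lambda\|_*^2\le\|\bar\lambda-\mu\|_*^2+2K\|\bar\lambda-\mu\|_*+\frac1\gamma\|\hat\lambda-\mu\|_{\Gamma_c}^2\tag{3}$$

*for all $\gamma>0$ and all $\mu\in L^2_+$.*

The right-hand side of (3) does not involve the regularized solution. This is why no preliminary bound on $\boldsymbol y_\gamma$ is needed, and why there is no unknown limit whose feasibility has to be checked. The estimate also shows that the speed of convergence is controlled by how well the contact pressure can be approximated by nonnegative functions of moderate $L^2$-norm.

In [13] the multipliers are stated to converge weakly. The improvement to strong convergence comes from the equality in (3) alone, and could also be added to the proof given there.

## 4. The augmented Lagrangian method

Path-following keeps $\hat\lambda$ fixed and increases $\gamma$. By Theorem 1, it converges whenever the subproblems are solved exactly and the parameters tend to infinity. The augmented Lagrangian method updates the shift instead.

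**Algorithm (ALM).**

1. Choose $\lambda^0\in L^2(\Gamma_c)$ and put $l:=1$.
2. Choose $\gamma^l>0$, and let $(\boldsymbol y^l,\lambda^l)$ solve (2a), (2b) with $\hat\lambda=\lambda^{l-1}$ and $\gamma=\gamma^l$.
3. Increase $l$ by one and return to Step 2.

In [13, Theorem 4] the parameters are nondecreasing, and the closure of the contact set is assumed to lie in $\Gamma_c$. The latter condition serves there only to ensure $\bar\lambda\in L^2(\Gamma_c)$, so we assume this property directly. For augmented Lagrangian methods in general Hilbert spaces, see [9]. The next result is proved in Appendix B.

**Theorem 2.** *Suppose that $\bar\lambda\in L^2(\Gamma_c)$ and $\inf_l\gamma^l>0$. Then the iterates of* (ALM) *satisfy*

$$\sum_{l=1}^\infty\gamma^l\|\boldsymbol y^l-\bar{\boldsymbol y}\|^2\le\tfrac12\|\lambda^0-\bar\lambda\|_{\Gamma_c}^2.\tag{4}$$

*Furthermore, $\boldsymbol y^l\to\bar{\boldsymbol y}$ strongly in $\mathbf Y$ and $\lambda^l\rightharpoonup\bar\lambda$ weakly in $L^2(\Gamma_c)$.*

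## Appendix A. Proof of Theorem 1

Fix $\mu\in L^2_+$, and write $\boldsymbol e:=\boldsymbol y_\gamma-\bar{\boldsymbol y}$ and $g:=\tau_N\boldsymbol y_\gamma-d$. By (1a) and (2a),

$$a(\boldsymbol e,\boldsymbol z)=\langle\bar\lambda-\lambda_\gamma,\tau_N\boldsymbol z\rangle\quad\text{for all }\boldsymbol z\in\mathbf Y.$$

The supremum over $\|\boldsymbol z\|\le1$ gives the equality in (3). The choice $\boldsymbol z=\boldsymbol e$, together with (1c) and $\lambda_\gamma\ge0$, gives

$$\|\boldsymbol e\|^2=\langle\bar\lambda-\lambda_\gamma,g\rangle+\langle\lambda_\gamma,\tau_N\bar{\boldsymbol y}-d\rangle\le\langle\bar\lambda-\mu,g\rangle+\langle\mu-\lambda_\gamma,g\rangle.$$

By (2b), $\gamma g\le\lambda_\gamma-\hat\lambda$, with equality where $\lambda_\gamma>0$. At the remaining points $\mu-\lambda_\gamma=\mu\ge0$. Hence, almost everywhere on $\Gamma_c$,

$$2\gamma(\mu-\lambda_\gamma)g\le2(\mu-\lambda_\gamma)(\lambda_\gamma-\hat\lambda)\le(\mu-\hat\lambda)^2-(\mu-\lambda_\gamma)^2,$$

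where the last step is $2st\le(s+t)^2-s^2$. Integrating, we obtain

$$\|\boldsymbol e\|^2\le\langle\bar\lambda-\mu,g\rangle+\frac1{2\gamma}\Big(\|\hat\lambda-\mu\|_{\Gamma_c}^2-\|\lambda_\gamma-\mu\|_{\Gamma_c}^2\Big).\tag{A.1}$$

Put $\delta:=\|\bar\lambda-\mu\|_*$. Since $g=\tau_N(\boldsymbol e+\bar{\boldsymbol y}-\boldsymbol w)$, the first term on the right is at most

$$\delta(\|\boldsymbol e\|+K)\le\tfrac12\|\boldsymbol e\|^2+\tfrac12\delta^2+K\delta.$$

This proves (3), and so $\limsup_{\gamma\to\infty}\|\boldsymbol e\|^2\le\delta^2+2K\delta$.

It remains to see that $\delta$ can be made arbitrarily small. Otherwise $\langle\bar\lambda,\tau_N\,\cdot\,\rangle$ has positive distance in the Hilbert space $\mathbf Y^*$ from the convex cone $\{\langle\mu,\tau_N\,\cdot\,\rangle:\mu\in L^2_+\}$. Separating the point from the cone gives $\boldsymbol z\in\mathbf Y$ with

$$\langle\mu,\tau_N\boldsymbol z\rangle\le0<\langle\bar\lambda,\tau_N\boldsymbol z\rangle\quad\text{for all }\mu\in L^2_+.$$

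The left inequality with $\mu=\max(0,\tau_N\boldsymbol z)$ forces $\tau_N\boldsymbol z\le0$. The right inequality then contradicts (1b). $\square$

## Appendix B. Proof of Theorem 2

By (1b) and the surjectivity of $\tau_N$, we have $\langle\bar\lambda,v\rangle\ge0$ for every nonnegative Lipschitz function $v$ on $\Gamma_c$. These functions are dense in $L^2_+$, so $\bar\lambda\in L^2_+$. We may therefore take $\mu=\bar\lambda$ in (A.1), which for the $l$th step reads

$$2\gamma^l\|\boldsymbol y^l-\bar{\boldsymbol y}\|^2\le\|\lambda^{l-1}-\bar\lambda\|_{\Gamma_c}^2-\|\lambda^l-\bar\lambda\|_{\Gamma_c}^2.\tag{B.1}$$

Summation gives (4), and $\inf_l\gamma^l>0$ then gives $\boldsymbol y^l\to\bar{\boldsymbol y}$. By the equality in (3), $\langle\lambda^l-\bar\lambda,v\rangle\to0$ for all $v$ in the dense subspace $H^{1/2}(\Gamma_c)$ of $L^2(\Gamma_c)$. By (B.1), the sequence $(\lambda^l)$ is bounded in $L^2(\Gamma_c)$. Hence $\lambda^l\rightharpoonup\bar\lambda$ in $L^2(\Gamma_c)$. $\square$
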